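# The Sample Complexity of Confidence Calibration under Label Shift without Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in class frequencies can make a classifier's confidence unreliable. A recent method, TLFCC, estimates the target calibration curve on $B$ bins from $n$ labeled source examples and $m$ unlabeled target examples. Its guarantee asks for order $B\log B/\varepsilon^2$ examples per class in both domains. We show that this guarantee fails for three classes, and we replace it with a nearly exact characterization for any number $K$ of classes. The curve is identifiable precisely when a stability constant $\Lambda$ is finite. This requires neither an invertible confusion matrix nor an identifiable target label distribution. Put $d=\min(K,B)$. For bounded label ratios and $n\ge KB\log(eKB)$, a tuning-free, polynomial-time estimator has expected calibration error at most $\varepsilon$ once

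$$
n\gtrsim\frac{B+\Lambda^2K\sqrt B}{\varepsilon^2},\qquad m\gtrsim\frac{\Lambda^2d}{\varepsilon^2},\qquad nm\gtrsim\frac{\Lambda^4KBd}{\varepsilon^4}.
$$

We prove that all three conditions are necessary. The bounds match up to constants when $K\le B$, and otherwise up to a factor $\log^{3/2}(eK/B)$ in one term.

## 1 Introduction

A confidence score often decides whether a prediction is acted on or passed to a person. It should therefore equal the probability that the prediction is right in the population where the classifier is used. Under label shift the class frequencies of that population differ from those of the calibration data, and new labels are seldom available.

Existing guarantees follow two routes. The first obtains the ratios of target to source class probabilities and then reweights (Podkopaev & Ramdas, 2021; Sun et al., 2023). It needs those ratios to be estimable. The second is Target Label-Free Confidence Calibration (TLFCC; Anonymous, n.d.), which reads the curve directly from the target distribution of the classifier's outputs. Theorem 2 of that paper is an identification formula, and its Theorem 3 is a sample bound comparable to running histogram binning once per class.

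We ask when the direct route is possible and how much data it needs. Our contributions are the following.

- **Identification.** We give the necessary and sufficient condition for identifying the curve, and show by example that the condition of TLFCC is insufficient for three classes (Theorem 1).
- **Upper bound.** Under the exact condition we construct an estimator that never estimates the target label distribution. Its error bound has no logarithmic factors. The leading cost per source class grows as $\sqrt B$, and the target cost stops growing with $K$ once $K\ge B$ (Theorems 2 and 3).
- **Lower bound.** We show that every term of the upper bound is needed, including a constraint on the product $nm$ (Theorem 4).

## 2 Background and Related Work

A fixed classifier maps an input $X$ with label $Y\in[K]$, $K\ge2$, to a predicted class $\hat Y$ and a confidence $\hat S$. Let $H=\mathbf 1\{Y=\hat Y\}$. Fix a partition of $[1/K,1]$ into $B$ intervals of positive length, and let $\bar S\in[B]$ index the interval containing $\hat S$. The binned output $Z=(\hat Y,\bar S)$ takes $N=KB$ values.

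We observe $n$ independent copies of $(Z,Y)$ from the source law $P$ and, independently, $m\ge1$ independent copies of $Z$ from the target law $Q$. Throughout,

$$d=\min(K,B),\qquad \ell=\log(eKB),\qquad \|U\|_{a\to b}=\sup_{\|v\|_a\le1}\|Uv\|_b.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Confidence Calibration

**Definition 1 (Calibration error).** The target calibration curve is $c_b=Q(H=1\mid\bar S=b)$. The error of an estimate $\hat c\in[0,1]^B$ is

$$\operatorname{Err}(\hat c)=\sum_bQ(\bar S=b)\,|\hat c_b-c_b|.$$

This is the binned expected calibration error of the recalibrated classifier. It also controls all bins simultaneously, because $|\hat c_b-c_b|\le\operatorname{Err}(\hat c)/Q(\bar S=b)$. Without shift, histogram binning needs about $B/\varepsilon^2$ labeled examples (Kumar et al., 2019).

### 2.2 Confidence Calibration under Label Shift

**Definition 2 (Label shift).** The law of $X$ given $Y$ is the same under $P$ and $Q$. We write $p_k=P(Y=k)>0$, $q_k=Q(Y=k)$ and $w_k=q_k/p_k$.

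Lipton et al. (2018) and Garg et al. (2020) estimate $w$ under full-rank conditions. Podkopaev & Ramdas (2021) and Popordanoska et al. (2024) use estimates of $w$ for calibration. For two classes, Sun et al. (2023) obtain squared recalibration risk $O(n^{-2/3}+m^{-1})$ with target labels, and note that estimators of $w$ from unlabeled data can be substituted. Li et al. (2026) construct confidence regions for $w$ without matrix inversion, but their diameter bound assumes invertibility. These results do not give a calibration rate when $w$ is unidentifiable, or the optimal joint dependence on $K$, $B$, $n$ and $m$.

Several ideas below come from other areas.

- A linear functional can be identified when the solution of an inverse problem is not (Severini & Tripathi, 2012). Theorem 1(a) is an elementary instance.
- Learning features on a separate fold is the split-sample instrument of Angrist & Krueger (1995), developed for unpaired data by Schur et al. (2026). Square-root thresholds in the number of instruments appear in Mikusheva & Sun (2022).
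- Choosing a linear estimator by minimizing a convex risk bound follows Donoho (1994) and Juditsky & Nemirovski (2018). Bekri et al. (2023) allow an uncertain observation matrix.
- Our lower bound uses random sign perturbations (Paninski, 2008) and Chebyshev moment matching (Wu & Yang, 2019).

## 3 Method

We first determine when unlabeled data fix the curve. We then construct an estimator and bound its error.

### 3.1 Calibration

Define $M\in\mathbb R^{N\times K}$ and $A\in\mathbb R^{2B\times K}$ by

$$M_{z,k}=P(Z=z\mid Y=k),\qquad A_{(b,j),k}=P(\bar S=b,H=j\mid Y=k).$$

Label shift leaves both matrices unchanged. The target law of $Z$ is $r=Mq$, and that of $(\bar S,H)$ is $\nu=Aq$.

**Definition 3 (Stability constant).** $\Lambda(P)$ is the least $\Lambda$ such that $\|Av\|_1\le\Lambda\|Mv\|_1$ for all $v\in\mathbb R^K$. It is infinite if there is no such $\Lambda$. Coordinate vectors show that $\Lambda(P)\ge1$.

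**Theorem 1 (Identification).**

*(a) If $\Lambda(P)<\infty$, there is a matrix $G$, depending only on $P$, such that $\nu=Gr$ for every $q$. In particular $P$ and $r$ determine the curve. If $\Lambda(P)=\infty$, then for every $q$ with positive entries some $q'$ gives the same $r$ and a different curve.*

*(b) If $K=2$ and the columns of $M$ have total variation distance $\gamma>0$, then $\Lambda(P)\le2/\gamma$.*

*(c) For $K=3$ and $B=2$ there are a source and two targets with the same input distribution whose values of $c_2$ are $44/139$ and $92/139$. Both targets satisfy the TLFCC condition*

$$Q(\bar S=b\mid Y=k,\hat Y=k)\ne Q(\bar S=b\mid Y\ne k,\hat Y=k)\quad\text{for all }b,k.$$

The proof is in Appendix A.

**Remark on Theorem 1.** Part (c) contradicts Theorems 2 and 3 of Anonymous (n.d.) for $K=3$. Their Eq. 18 treats the law of $\hat S$ given $\{Y\ne k,\hat Y=k\}$ as invariant. That law is a mixture over $K-1$ classes, and its weights move with $q$. For $K=2$ their identity is correct, and by (b) their condition implies ours.

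An invertible confusion matrix also implies $\Lambda(P)<\infty$, since $M$ is then injective. Injectivity is not necessary, however. If the classifier cannot distinguish two classes and chooses between them by a fair coin, their columns agree in both $M$ and $A$. Their proportions are then unidentifiable and irrelevant to the curve.

### 3.2 Calibration by Compression

The constant $\Lambda(P)$ places no lower bound on the nonzero singular values of $M$, so standard perturbation bounds for an inverse do not apply. We instead compress the $KB$ output cells to at most $K$ noisy, learned features. The next statement measures what this loses.

**Theorem 2 (Compression).** *Let $T,E\in\mathbb R^{N\times K}$ and $J\in\mathbb R^{2B\times K}$, with $\|Jv\|_1\le a\|Tv\|_2$ for all $v$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the column spaces of $T+E$ and $T$. For every $\lambda\ge1$ there are matrices $G_1,G_2,G_3$ with $\|G_i\|_{2\to1}\le2a$ and*

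$$J=\lambda G_1\Pi T+G_2\Pi_0E+\lambda^{-1}G_3E.\tag{1}$$

The proof is in Appendix B.

**Remark on Theorem 2.** The first term uses only the compressed matrix $\Pi T$. The second involves noise in at most $K$ dimensions. The full $N$-dimensional noise appears only in the third, where it is divided by $\lambda$. Balancing the first and third terms produces $\sqrt{KN}=K\sqrt B$.

**Empirical computation.** Take three disjoint source folds, numbered $0,1,2$, each of size $n_0=\lfloor n/3\rfloor$.

1. *Rescale.* Let $\mu_z$ be the relative frequency of $z$ in fold 0, plus $\ell/n_0$. Put $D=\operatorname{diag}(\mu_z^{-1/2})$.
2. *Compress.* For $j=1,2$, let $\hat M_j$ be the empirical joint probability table of $(Z,Y)$ in fold $j$, and put $T_j=D\hat M_j$. Let $\Pi$ project orthogonally onto the column space of $T_1$.
3. *Fit.* Let $\hat J$ be the empirical joint probability table of $((\bar S,H),Y)$ in fold 2, and put $s=\sqrt{K/n+d/m}$. Choose $\hat\Gamma\in\mathbb R^{2B\times N}$ to minimize, within a factor 2,
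$$\Phi(\Gamma)=\|\hat J-\Gamma\Pi T_2\|_{\infty\to1}+s\|\Gamma\|_{2\to1}.\tag{2}$$
4. *Calibrate.* With $\hat r$ the empirical target law of $Z$, set
$$\hat\nu=\hat\Gamma\Pi D\hat r,\qquad \hat c_b=\frac{\hat\nu_{b,1}^+}{\hat\nu_{b,0}^++\hat\nu_{b,1}^+}.\tag{3}$$
Here $x^+=\max(x,0)$ and $0/0=1/2$.

Step 3 reduces to one semidefinite program (Appendix C). The procedure needs no knowledge of $\Lambda(P)$ or of the size of the shift.

### 3.3 Theoretical Guarantee

Define

$$R_0=\sqrt{\frac Bn},\qquad R_1=\sqrt{\frac{K\sqrt B}{n}},\qquad R_2=\sqrt{\frac dm},\qquad R_3=\Big(\frac{KBd}{nm}\Big)^{1/4}.$$

**Theorem 3 (Upper bound).** *Suppose $\Lambda(P)\le\Lambda$, $\max_kw_k\le W$ and $n\ge KB\ell$. The estimator (3) satisfies*

$$\mathbb E\operatorname{Err}(\hat c)\le\mathbb E\|\hat\nu-\nu\|_1\lesssim WR,\qquad R=R_0+\Lambda(R_1+R_2+R_3).$$

*For $\delta\in(0,1)$ let $k_\delta=\lceil8\log(1/\delta)\rceil$. If $\lfloor n/k_\delta\rfloor\ge KB\ell$ and $m\ge k_\delta$, a batched version has error $\lesssim WR\sqrt{k_\delta}$ with probability at least $1-\delta$.*

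The proof is in Appendix C.

**Remark on Theorem 3.** There is no minimum bin mass, binwise gap or smoothness assumption. The proof of the TLFCC bound uses all three. With uniform source labels $W\le K$, so every target label distribution is covered.

## 4 Hard Datasets

We now describe instances on which no estimator can do substantially better. Let $B\ge3$ and $\Lambda\ge2$, and put

$$I=\lfloor B/3\rfloor,\qquad h=\min(\lfloor K/2\rfloor,I),\qquad g=\big\lfloor\lfloor K/2\rfloor/h\big\rfloor.$$

Then $I\ge B/5$, $h\ge d/5$ and $K/6\le gh\le K/2$.

**Classes and bins.** Form $h$ groups, each consisting of $g$ pairs of classes. The classes of pair $i$ are $(i,+)$ and $(i,-)$. Any leftover class is always predicted correctly, in bin $B$. Group $b$ has *home bin* $b$. Bins $I+1,\dots,3I$ are *signal bins*, indexed by $(x,\zeta)\in[I]\times\{\pm1\}$. We take $X=Z$, with one confidence value per bin, so the inputs carry no further information.

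**Class-conditional laws.** Fix $\sigma\in(0,1]$ and $\alpha=\min(1,\Lambda\sigma/4)$. Pair $i$ has a pattern $u_i\in\{\pm1\}^I$ and amplitudes $a_{i,\pm}\in[-1,1]$ with $|a_{i,+}-a_{i,-}|\ge\sigma$. An example of class $(i,\tau)$ in group $b$ is equally likely to be of either of two kinds.

- *Home.* The bin is $b$. The prediction is $(i,+)$ with probability $(1+\alpha)/2$, and $(i,-)$ otherwise.
- *Signal.* The prediction is uniform on the pair. Independently, the bin is $(x,\zeta)$ with probability $(1+\zeta a_{i,\tau}u_{i,x})/(2I)$.

**Label distributions.** Source labels are uniform. For signs $t_i\in\{\pm1\}$, the target gives mass $2/K$ to $(i,t_i)$, zero to $(i,-t_i)$, and $1/K$ to each leftover class. Thus $\max_kw_k\le2$.

The curve in the home bins depends on the signs $t_i$, but only the signal bins reveal them.

**Theorem 4 (Lower bound).** *Let $K\ge2$, $B\ge3$, $\Lambda\ge2$ and $n\ge KB\ell$. For every estimator there is a label shift instance with uniform source labels, $\Lambda(P)\le\Lambda$ and $\max_kw_k\le2$ on which*

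$$\mathbb E\operatorname{Err}(\hat c)\gtrsim\min\left\{1,\ R_0+\Lambda\left(\frac{R_1}{\log^{3/4}(eK/d)}+R_2+R_3\right)\right\}.$$

The proof is in Appendix D. The instances above give the last three terms, and a simpler family gives $R_0$.

## 5 Results

Fix $W\ge2$, and let $B\ge3$, $\Lambda\ge2$ and $n\ge KB\ell$. Let $\varepsilon$ be below a small absolute constant. By Theorem 3, expected error $\varepsilon$ is attainable when, up to constants depending on $W$,

$$n\ge\frac{B+\Lambda^2K\sqrt B}{\varepsilon^2},\qquad m\ge\frac{\Lambda^2d}{\varepsilon^2},\qquad nm\ge\frac{\Lambda^4KBd}{\varepsilon^4}.\tag{4}$$

By Theorem 4 these conditions are also necessary up to constants, once $K\sqrt B$ is divided by $\log^{3/2}(eK/d)$. This factor equals 1 when $K\le B$.

The table compares the TLFCC claim with two points of region (4), at constant confidence.

| | Source examples | Target examples |
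|---|---|---|
| TLFCC, as claimed | $KB\log B/\varepsilon^2$ | $KB\log B/\varepsilon^2$ |
| Theorem 3, few labels | $(B+\Lambda^2K\sqrt B)/\varepsilon^2$ | $\Lambda^2d\sqrt B/\varepsilon^2$ |
| Theorem 3, few target examples | $\Lambda^2KB/\varepsilon^2$ | $\Lambda^2d/\varepsilon^2$ |

The TLFCC bound concerns binwise error and hides a factor depending on the smallest gap and the smallest bin mass. Our rows give binwise error by the conversion in Section 2.1, with the dependence on bin mass explicit.

Estimating $q$ to accuracy $\varepsilon$ in $\ell_1$ takes order $K/\varepsilon^2$ target examples even if their labels are revealed. For fixed $B$ and $\Lambda$, the target sizes in our two rows stay bounded as $K$ grows. Calibration is therefore possible with far too little target data to learn the label distribution.

## 6 Discussion

**Why the sample sizes multiply.** In the hard instances, the source sample indicates which confidence bins favor which class, and the target sample indicates which bins have gained mass. The direction of the shift appears only in the correlation between these two noisy patterns. More data on one side can therefore compensate for less on the other, down to the separate limits in (4).

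**Limitations and future work.**

- For $K\gg B$, a logarithmic gap remains in the term $R_1$.
- We do not claim that the linear dependence on $W$ is optimal.
- We do not determine the rate for $n<KB\ell$. The first inequality of (4) already implies $n\ge KB\ell$ when $\varepsilon\le\Lambda B^{-1/4}\ell^{-1/2}$.
- The lower bound is a worst case. The instances of Section 4 have singular confusion matrices, and well-conditioned classifiers may be easier.
- We report no experiments.

## 7 Conclusion

Binned outputs identify the target calibration curve exactly when $\Lambda(P)$ is finite. For bounded label ratios and $n\ge KB\ell$, region (4) describes the data required, up to one logarithmic factor that disappears for $K\le B$. A single polynomial-time estimator attains the whole region.

## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
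- J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econ. Stat.*, 1995.
- Anonymous. Target label-free confidence calibration under label shift. Manuscript under review, n.d.
- Y. Bekri, A. Juditsky and A. Nemirovski. On robust recovery of signals from indirect observations. arXiv:2309.06563, 2023.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- S. Garg, Y. Wu, S. Balakrishnan and Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 2018.
- A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
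- M. Li, K. Han and Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.
- Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
- A. Mikusheva and L. Sun. Inference with many weak instruments. *Rev. Econ. Stud.*, 2022.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. *UAI*, 2021.
- T. Popordanoska, G. Radevski, T. Tuytelaars and M. Blaschko. LaSCal: label-shift calibration without target labels. *NeurIPS*, 2024.
- F. Schur, N. Pfister, P. Ding, S. Mukherjee and J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254, 2026.
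- T. Severini and G. Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics*, 2012.
- Z. Sun, D. Song and A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

# Appendix

## A Proof of Theorem 1

**(a)** In finite dimensions, $\Lambda(P)<\infty$ is equivalent to $\ker M\subseteq\ker A$, and hence to $A=GM$ for some $G$. In that case $\nu=GMq=Gr$.

Otherwise choose $v$ with $Mv=0$ and $Av\ne0$. The columns of $M$ sum to one, so $\sum_kv_k=0$. For small $\eta>0$, $q'=q+\eta v$ is a probability vector. It gives the same $r$, and therefore the same bin masses, but a different $\nu$. The curves thus differ on a bin of positive mass.

**(b)** Always $\|Av\|_1\le\|v\|_1$. If the entries of $v$ have the same sign, then $\|Mv\|_1=\|v\|_1$. Otherwise, by scaling and symmetry, take $v=(1,-x)$ with $0\le x\le1$. Summing coordinates gives $\|Mv\|_1\ge1-x$, and the triangle inequality gives $\|Mv\|_1\ge2\gamma-(1-x)$. Averaging yields $\|Mv\|_1\ge\gamma\ge\gamma\|v\|_1/2$.

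**(c)** Take $X=Z$ and $p=(1/2,1/4,1/4)$. The table lists $20M_{z,k}$.

| $z=(\hat y,b)$ | (1,1) | (1,2) | (2,1) | (2,2) | (3,1) | (3,2) |
|---|---|---|---|---|---|---|
| $k=1$ | 2 | 10 | 2 | 2 | 3 | 1 |
| $k=2$ | 2 | 2 | 2 | 10 | 1 | 3 |
| $k=3$ | 2 | 6 | 2 | 6 | 2 | 2 |

The third row is the average of the first two. Hence $q=(0.2,0.1,0.7)$ and $q'=(0.5,0.4,0.1)$ give the same law of $Z$. Bin 2 has mass $13.9/20$. Its correctly classified mass is $4.4/20$ under $q$ and $9.2/20$ under $q'$, which gives the stated values.

For predictions 1 and 2, bin 2 has conditional probability $5/6$ given a correct prediction and at most $3/4$ given an incorrect one. For prediction 3, it has probability $1/2$ given a correct prediction. Given an incorrect one, it has probability $5/12$ under $p$ and $q$, and $17/36$ under $q'$. Taking complements handles bin 1. ∎

## B Proof of Theorem 2

Since $\Pi(T+E)=T+E$ and $\Pi_0T=T$, in Euclidean norms

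$$
\begin{aligned}
\|Tv\|^2&=\langle\Pi Tv,(T+E)v\rangle-\langle Tv,\Pi_0Ev\rangle\\
&\le\|Tv\|\big(\|\Pi Tv\|+\|\Pi_0Ev\|\big)+\|\Pi Tv\|\,\|Ev\|.
\end{aligned}
$$

For nonnegative numbers, $x^2\le xy+z$ implies $x\le y+\sqrt z$. The arithmetic–geometric mean inequality and $\lambda\ge1$ then give

$$\|Tv\|\le\tfrac32\lambda\|\Pi Tv\|+\|\Pi_0Ev\|+\tfrac12\lambda^{-1}\|Ev\|\le2\|Uv\|,$$

where $Uv=(\lambda\Pi Tv,\Pi_0Ev,\lambda^{-1}Ev)\in\mathbb R^{3N}$. The last step is Cauchy–Schwarz.

Thus $\|Jv\|_1\le2a\|Uv\|_2$, so $Uv\mapsto Jv$ is a well-defined linear map on the range of $U$. Extend it by zero on the orthogonal complement. The extension has $2\to1$ norm at most $2a$, and its three blocks satisfy (1). ∎

## C Proof of Theorem 3

**Lemma 1.** *Let $(\xi_i,Y_i)_{i\le n}$ be independent copies of a finitely supported pair $(\xi,Y)$, with $Y\in[K]$, $\mathbb E\xi\xi^\top\preceq\kappa\,\mathrm{Id}$ and $\mathbb E\|\xi\|_2^2\le\kappa\rho$. With $e_k$ the coordinate vectors, put $\Delta=n^{-1}\sum_i\xi_ie_{Y_i}^\top-\mathbb E\xi e_Y^\top$. Then*

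$$\mathbb E\|\Delta\|_{\infty\to2}^2\le21\kappa(K+\rho)/n.$$

*Proof.* We use the standard symmetrization, contraction and Efron–Stein inequalities (Boucheron et al., 2013). Let $\epsilon_i$ and $\epsilon_k'$ be independent uniform signs, and put $V_k=\sum_{i:Y_i=k}\epsilon_i\xi_i$. Symmetrization gives

$$\mathbb E\|\Delta\|_{\infty\to2}\le\frac2n\,\mathbb E\sup_{\|x\|_2\le1}\sum_k|\langle x,V_k\rangle|.$$

Let $\mathbb E'$ denote expectation given the labels. Conditionally, the $V_k$ are independent. Symmetrizing over $k$ and applying contraction to the absolute value gives

$$\mathbb E'\sup_x\sum_k|\langle x,V_k\rangle|\le\sup_x\sum_k\mathbb E'|\langle x,V_k\rangle|+2\,\mathbb E'\Big\|\sum_k\epsilon_k'V_k\Big\|_2.$$

Let $n_k$ be the count of class $k$ and $p_k$ its probability. By Cauchy–Schwarz, the first term is at most

$$\sup_x\sum_k\sqrt{n_k\,\mathbb E[\langle x,\xi\rangle^2\mid Y=k]}\le\Big(\kappa\sum_kn_k/p_k\Big)^{1/2}.$$

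Its expectation is at most $\sqrt{\kappa Kn}$. The second term has expectation at most $2\sqrt{\kappa\rho n}$. Therefore $(\mathbb E\|\Delta\|_{\infty\to2})^2\le20\kappa(K+\rho)/n$.

Deleting summand $i$ changes $\|\Delta\|_{\infty\to2}$ by at most $\|\xi_i\|_2/n$. By Efron–Stein, its variance is at most $\kappa\rho/n$. ∎

**Step 1: the rescaling.** We have $n_0\ge n/5$, so $\sum_z\mu_z=1+N\ell/n_0\le6$. Write $P_z=P(Z=z)$ and $\kappa=\max\{1,\max_zP_z/\mu_z\}$.

For $x\ge8$, the event $P_z/\mu_z>x$ requires $P_z>x\ell/n_0$ and an empirical frequency below $P_z/2$. By the Chernoff bound it has probability at most $e^{-x\ell/8}$. Hence $\Pr(\kappa>x)\le Ne^{-x\ell/8}\le e^{1-x/8}$, and $\mathbb E\kappa\le16$.

Let $\mathbb E_0$ denote expectation given fold 0. Put

$$T=DM\operatorname{diag}(p),\qquad J=A\operatorname{diag}(p),\qquad E_j=T_j-T.$$

Then $Dr=Tw$ and $\nu=Jw$. Definition 3 and Cauchy–Schwarz give $\|Jv\|_1\le\sqrt6\,\Lambda\|Tv\|_2$.

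**Step 2: the noise.** For a fixed orthogonal projection $F$, the vector $\xi=FDe_Z$ satisfies $\mathbb E_0\xi\xi^\top\preceq\kappa F$. Lemma 1 therefore applies with $\rho=\operatorname{rank}F$. Let $\Pi_0$ project onto the column space of $T$. Both $\Pi_0$ and $\Pi$ have rank at most $K$. Given fold 0, $\Pi_0$ is fixed and $\Pi$ is independent of fold 2. Thus

$$\mathbb E_0\|\Pi_0E_1\|_{\infty\to2}^2+\mathbb E_0\|\Pi E_2\|_{\infty\to2}^2\lesssim\frac{\kappa K}n\le\kappa s^2,\qquad\mathbb E_0\|E_1\|_{\infty\to2}^2\lesssim\frac{\kappa N}n.\tag{5}$$

Next let $\xi$ be the coordinate vector of $(\bar S,H)$, divided by the square root of that cell's source probability. Lemma 1, with covariance bound 1 and $\rho=2B$, and Cauchy–Schwarz give

$$\mathbb E_0\|\hat J-J\|_{\infty\to1}^2\lesssim(K+B)/n\le R^2.\tag{6}$$

**Step 3: the objective.** Apply Theorem 2 with $E=E_1$, $a=\sqrt6\Lambda$ and $\lambda^2=\max\{1,s^{-1}\sqrt{N/n}\}$. For $\Gamma^*=\lambda G_1$,

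$$\hat J-\Gamma^*\Pi T_2=(\hat J-J)-\lambda G_1\Pi E_2+G_2\Pi_0E_1+\lambda^{-1}G_3E_1.$$

The bounds $\|G_i\|_{2\to1}\le5\Lambda$ hold for every sample. Since $\Phi(\hat\Gamma)\le2\Phi(\Gamma^*)$, (5) and (6) yield

$$
\begin{aligned}
\mathbb E_0\Phi(\hat\Gamma)^2&\lesssim R^2+\kappa\Lambda^2\big(\lambda^2s^2+\lambda^{-2}N/n\big)\\
&\lesssim R^2+\kappa\Lambda^2\big(s^2+s\sqrt{N/n}\big)\lesssim\kappa R^2.
\end{aligned}\tag{7}
$$

The last step uses $s^2\le R_1^2+R_2^2$ and $s\sqrt{N/n}\le R_1^2+R_3^2$.

**Step 4: the error of $\hat\nu$.** We have

$$\hat\nu-\nu=\hat\Gamma\Pi D(\hat r-r)-\hat\Gamma\Pi E_2w+(\hat\Gamma\Pi T_2-\hat J)w+(\hat J-J)w.$$

Let $F$ project onto the row space of $\hat\Gamma\Pi$. Its rank is at most $\min(K,2B)\le2d$, and it is independent of the target sample. Since $r_z\le WP_z$,

$$\mathbb E_0\|FD(\hat r-r)\|_2^2\le\frac1m\,\mathbb E_0\sum_z\frac{r_z}{\mu_z}F_{zz}\le\frac{2W\kappa d}m\le2W\kappa s^2.\tag{8}$$

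Using $\hat\Gamma\Pi=\hat\Gamma\Pi F$ and $\|\hat\Gamma\|_{2\to1}\le\Phi(\hat\Gamma)/s$, we obtain

$$\|\hat\nu-\nu\|_1\le\frac{\Phi(\hat\Gamma)}s\Big(\|FD(\hat r-r)\|_2+W\|\Pi E_2\|_{\infty\to2}\Big)+W\Phi(\hat\Gamma)+W\|\hat J-J\|_{\infty\to1}.$$

Cauchy–Schwarz, (5)–(8) and $W,\kappa\ge1$ give $\mathbb E_0\|\hat\nu-\nu\|_1\lesssim\kappa WR$. Averaging over fold 0 gives $\mathbb E\|\hat\nu-\nu\|_1\lesssim WR$.

**Step 5: the curve.** By (3), $\hat c_b\hat\nu_{b,0}^+=(1-\hat c_b)\hat\nu_{b,1}^+$. Hence

$$Q(\bar S=b)(\hat c_b-c_b)=\hat c_b(\nu_{b,0}-\hat\nu_{b,0}^+)-(1-\hat c_b)(\nu_{b,1}-\hat\nu_{b,1}^+).$$

Summing absolute values gives $\operatorname{Err}(\hat c)\le\|\hat\nu^+-\nu\|_1\le\|\hat\nu-\nu\|_1$.

**Step 6: high probability.** We use the selection rule of Hsu & Sabato (2016). Compute $\hat\nu$ on $k_\delta$ disjoint batches of equal size. By Markov's inequality, each result lies within some $\eta\lesssim WR\sqrt{k_\delta}$ of $\nu$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so with probability at least $1-e^{-k_\delta/8}\ge1-\delta$.

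Among $\ell_1$ balls centered at a result and containing more than half of the results, take a smallest one. On the event above, it has radius at most $2\eta$ and contains a result within $\eta$ of $\nu$. Its center is therefore within $3\eta$ of $\nu$, and Step 5 applies to it. ∎

**Computing $\hat\Gamma$.** For a matrix $V$, consider the constraint

$$\begin{pmatrix}D_1&V\\V^\top&D_2\end{pmatrix}\succeq0,\qquad D_1\text{ diagonal}.$$

With $D_2$ diagonal, the minimum of $(\operatorname{tr}D_1+\operatorname{tr}D_2)/2$ lies between $\|V\|_{\infty\to1}$ and $1.79\|V\|_{\infty\to1}$. This is Grothendieck's inequality in dual form (see Alon & Naor, 2006). With $D_2=\beta\,\mathrm{Id}$, the minimum of $(\operatorname{tr}D_1+\beta)/2$ lies between $\|V\|_{2\to1}$ and $\sqrt{\pi/2}\,\|V\|_{2\to1}$ (Nesterov, 1998). Substituting these two bounds into (2) gives a semidefinite program of polynomial size whose solution minimizes $\Phi$ within a factor $1.79$.

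## D Proof of Theorem 4

It suffices to prove the bound for each term separately. We use the following testing fact.

**Lemma 2.** *Suppose a prior includes a uniform sign $\theta$ and a quantity $t\in[-1,1]$. Write $\mathbb E_\pm$ for expectation given $\theta=\pm1$. If $\mathbb E_+t-\mathbb E_-t\ge1$ and the two conditional data laws are within $1/4$ in total variation, then every estimator satisfies $\mathbb E|\hat t-t|\ge1/4$.*

*Proof.* Clip $\hat t$ to $[-1,1]$. Then $|\mathbb E_+\hat t-\mathbb E_-\hat t|\le1/2$, so $\mathbb E_+|\hat t-t|+\mathbb E_-|\hat t-t|\ge1/2$. ∎

### D.1 The term $R_0$

Let $p=q$ be uniform, let $\theta_1,\dots,\theta_{B-1}$ be independent uniform signs, and put $\sigma=\frac14\sqrt{(B-1)/n}\le\frac14$. With probability $1/2$, class $k$ is predicted correctly in bin $B$. Otherwise its bin $b$ is uniform on $[B-1]$. The prediction is then $k$ with probability $(1+\sigma\theta_b)/2$, and the cyclically next class otherwise.

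Bin $B$ gives $\|Mv\|_1\ge\|v\|_1/2$, so $\Lambda(P)\le2$. The target law of $Z$ does not depend on $\theta$. The Kullback–Leibler divergence between source samples that differ only in $\theta_b$ is

$$\frac{n\sigma}{2(B-1)}\log\frac{1+\sigma}{1-\sigma}\le\frac{2n\sigma^2}{B-1}=\frac18.$$

By Pinsker's inequality, Lemma 2 applies with $t=\theta_b$. Since $c_b=(1+\sigma\theta_b)/2$ on bins of total mass $1/2$, the Bayes risk is at least $\sigma/16\gtrsim R_0$.

### D.2 Properties of the instances in Section 4

We first check that $\Lambda(P)\le\Lambda$. Different pairs and leftover classes occupy disjoint rows of $M$. Thus $\|Mv\|_1$ is additive over them, while $\|Av\|_1$ is subadditive. For a leftover class the two norms are equal.

For $v$ supported on one pair, put $e=v_++v_-$, $o=v_+-v_-$ and $f=a_+v_++a_-v_-$. In the signal bins $H$ is a fair coin independent of the bin. Summing over home and signal cells gives

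$$
\begin{aligned}
\|Mv\|_1&=\tfrac12|e|+\tfrac12\max(|e|,|f|),\\
\|Av\|_1&=\tfrac12\max(|e|,\alpha|o|)+\tfrac12\max(|e|,|f|).
\end{aligned}
$$

From $2f=(a_++a_-)e+(a_+-a_-)o$ we get $\sigma|o|/2\le|e|+|f|\le2\|Mv\|_1$. Therefore

$$\|Av\|_1\le(1+2\alpha/\sigma)\|Mv\|_1\le(1+\Lambda/2)\|Mv\|_1\le\Lambda\|Mv\|_1.$$

Next let $\bar t_b$ be the mean of $t_i$ over group $b$. Home bin $b$ has target mass $g/K$, and $c_b=(1+\alpha\bar t_b)/2$. If a prior satisfies Lemma 2 with $t=\bar t_b$ for each $b$, its Bayes risk is at least

$$\frac{gh}K\cdot\frac\alpha2\cdot\frac14\ge\frac\alpha{48}.\tag{9}$$

In both priors below, the group signs $\theta_b$ and all coordinates $u_{i,x}$ are independent and uniform.

### D.3 The terms $R_2$ and $R_3$

Set $a_{i,\tau}=\tau\sigma$, and set $t_i=\theta_b$ throughout group $b$. Choose

$$\sigma^2=\min\left\{1,\ \frac1{32}\max\left(\frac hm,\sqrt{\frac{hKI}{nm}}\right)\right\}.$$

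Condition on all the data except the signs $\zeta$ of the signal bins. The law of this information does not depend on $\theta$ or $u$. Multiply each source sign by its observed class sign $\tau$. At a *site* $(i,x)$ of group $b$, the source signs now have mean $\sigma u_{i,x}$ and the target signs have mean $\sigma\theta_bu_{i,x}$. Other groups carry no information about $\theta_b$, and the sites of group $b$ are independent given $\theta_b$.

Let $f_{j,\pm}$ be the law of $j$ independent signs with mean $\pm\sigma$. Put $\bar f_j=(f_{j,+}+f_{j,-})/2$ and $\phi_j=(f_{j,+}-f_{j,-})/2$. Summing over outcomes,

$$\chi_j:=\sum\frac{\phi_j^2}{\bar f_j}\le\sum\big(\sqrt{f_{j,+}}-\sqrt{f_{j,-}}\big)^2=2\big(1-(1-\sigma^2)^{j/2}\big)\le2j\sigma^2.$$

Also $\chi_j\le1$, since $|\phi_j|\le\bar f_j$.

After averaging over $u_{i,x}$, a site with $j$ source signs and $j'$ target signs has law

$$\bar f_j\otimes\bar f_{j'}+\theta_b\,\phi_j\otimes\phi_{j'}.$$

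Its $\chi^2$ divergence from $\bar f_j\otimes\bar f_{j'}$ equals $\chi_j\chi_{j'}$, and this bounds the Kullback–Leibler divergence.

The counts $j$ and $j'$ are independent, with means $n/(KI)$ and $m/(KI)$. Sum over the $gI$ sites and average over the conditioning. For either value of $\theta_b$, the Kullback–Leibler divergence of the data law from a common reference law is at most

$$gI\cdot\frac{2\sigma^2m}{KI}\min\Big(1,\frac{2\sigma^2n}{KI}\Big)\le\frac{\sigma^2m}h\min\Big(1,\frac{2\sigma^2n}{KI}\Big)\le\frac1{32}.$$

By Pinsker's inequality and the triangle inequality, the two data laws are within $1/4$. Now (9) gives risk at least $\alpha/48\gtrsim\min\{1,\Lambda(R_2+R_3)\}$.

### D.4 The term $R_1$

Put

$$L=\lceil\log_2(4g)\rceil\lesssim\log(eK/d),\qquad\sigma^2=\frac{K\sqrt I}{6nL^{3/2}}.$$

Since $L\le\log_2(4K)\le\ell^2$ and $n\ge KB\ell$, we have $5L^2\sigma^2\le1$.

**Moment-matching weights.** Map the $L+1$ extremal points of the degree-$L$ Chebyshev polynomial affinely from $[-1,1]$ to $[1,1+4L^2]$. Call the images $y_0,\dots,y_L$. Let $\omega_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for these nodes. Interpolation is exact in degree at most $L$, so

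$$\sum_j\omega_j=1,\qquad\sum_j\omega_jy_j^k=0\quad(1\le k\le L).\tag{10}$$

Both the $\omega_j$ and the Chebyshev values $\pm1$ alternate in sign. Interpolating the rescaled Chebyshev polynomial at $0$ therefore gives

$$\Omega:=\sum_j|\omega_j|=\cosh\Big(L\operatorname{arccosh}\big(1+\tfrac1{2L^2}\big)\Big)\le\cosh1<2.$$

**The prior.** Independently for each pair $i$ in group $b$, draw an index $j$ with probability $|\omega_j|/\Omega$ and set

$$t_i=\theta_b\operatorname{sign}(\omega_j),\qquad a_{i,t_i}=0,\qquad a_{i,-t_i}=\sigma\sqrt{y_j}.$$

The nonzero amplitude lies in $[\sigma,1]$, as required. We have $\mathbb E_+\bar t_b-\mathbb E_-\bar t_b=2/\Omega\ge1$. Every paired class present in the target has amplitude zero, so the target sample has a fixed law. It remains to compare the source laws.

**Changing one pair.** Pass from $\theta_b=+1$ to $\theta_b=-1$ by changing the prior of one pair at a time. By convexity of total variation, in each step we may fix the parameters of all other pairs.

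Let $\mathbb P_*$ be the law of the source sample when both amplitudes of the current pair $i$ are zero. Let $\mathcal L_j^\tau$ be the likelihood ratio against $\mathbb P_*$ when class $(i,\tau)$ has amplitude $\sigma\sqrt{y_j}$ and its partner has amplitude zero, averaged over $u_i$. The difference between the two mixture likelihood ratios is

$$\frac1\Omega\sum_j\omega_j(\mathcal L_j^--\mathcal L_j^+)=\frac{\Psi^--\Psi^+}\Omega,\qquad\Psi^\tau=\sum_j\omega_j(\mathcal L_j^\tau-1).\tag{11}$$

A source example is a signal example of class $(i,\tau)$ with probability $1/(2K)$. Let $\bar u$ be the mean of $I$ independent uniform signs. This is the law of the normalized inner product of two independent patterns. Independence of the $n$ examples gives

$$\mathbb E_*[\mathcal L_j^\tau\mathcal L_{j'}^\tau]=\mathbb E\Big(1+\frac{\sigma^2\sqrt{y_jy_{j'}}}{2K}\,\bar u\Big)^n=1+\sum_{k\ge1}\beta_k(y_jy_{j'})^k.$$

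Using $\mathbb E\bar u^{2k}\le(2k)!/(2^kk!\,I^k)$, the coefficients satisfy

$$0\le\beta_k=\binom n{2k}\Big(\frac{\sigma^2}{2K}\Big)^{2k}\mathbb E\bar u^{2k}\le\frac1{k!}\Big(\frac{n^2\sigma^4}{8K^2I}\Big)^k=\frac1{k!\,(288L^3)^k}.$$

By (10), $y_j\le5L^2$, $k!\ge(k/e)^k$ and $25e/288<1/4$,

$$\mathbb E_*(\Psi^\tau)^2=\sum_{k>L}\beta_k\Big(\sum_j\omega_jy_j^k\Big)^2\le\Omega^2\sum_{k>L}\Big(\frac{25eL}{288k}\Big)^k\le\Omega^24^{-L}.$$

By (11) and Cauchy–Schwarz, changing one pair moves the data law by at most $2^{-L}$ in total variation. Changing all $g$ pairs moves it by at most $g2^{-L}\le1/4$. Lemma 2 applies, and (9) gives risk at least

$$\frac\alpha{48}\gtrsim\min\Big\{1,\frac{\Lambda R_1}{\log^{3/4}(eK/d)}\Big\}.$$

Taking the largest of the bounds from D.1, D.3 and D.4 proves the theorem. ∎
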